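# Near-Minimax Density and ROC Regression with Additive Dependent Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of additive B-spline regressions are widely used to estimate covariate-specific receiver operating characteristic (ROC) curves. We determine how fast such a model can learn. The true conditional density is assumed to be a normal mixture of additive regressions in a fixed number of predictors, with Hölder smoothness $s>1/2$. The mixing distribution is arbitrary, apart from an exponential moment for the Hölder norm, so the density may contain interactions of every order. Suppose that each component draws its own number of knots, and that the prior allows splines of degree at least $2s-1$. We prove that the posterior contracts at the rate $n^{-s/(2s+1)}$, up to a logarithmic factor, for every design distribution and without knowledge of $s$. This is the minimax rate for a single regression curve in one predictor. It carries over to the conditional area under the curve and to the ROC curve away from its endpoints. In contrast, if the components share one basis of fixed degree $d$, with independent standard normal coefficients, the worst-case rate for the density is polynomially slower whenever there are at least two predictors and $1<s<d+1$.

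**Keywords:** Additive model, conditional area under the curve, dependent Dirichlet process, hyperbolic cross, posterior contraction

## 1 Introduction

The accuracy of a continuous diagnostic marker often depends on characteristics of the patient. Let $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ be the distribution functions of the marker among healthy and diseased subjects with predictors $x$. The conditional ROC curve and the area under it (AUC) are
$$\mathrm{ROC}(u\mid x)=1-F_1\{F_0^{-1}(1-u\mid x)\mid x\},\qquad \mathrm{AUC}(x)=\int_0^1\mathrm{ROC}(u\mid x)\,du .$$

Inácio de Carvalho et al. (2013) modeled each group by a single-weights dependent Dirichlet process (DDP) mixture (MacEachern 2000), and proved a full support property for the version with Gaussian process atoms. The model that they fit is a linear DDP (De Iorio et al. 2004) whose component means are additive B-splines. It handles several predictors and lets the whole distribution change with them. Its performance was assessed by simulation with one predictor, and a theory with a growing number of knots was explicitly set aside. The model has since been extended (Rodríguez-Álvarez et al. 2024), and the flexibility of single-weights models has been examined by Wade et al. (2023).

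The statistical reason for additivity is that an additive mean can be estimated as fast as a function of one variable (Stone 1985; Yang and Tokdar 2015). It is not clear that this benefit survives mixing. If $m(x)=\sum_l m_l(x_l)$ is random, its variance contains the interactions $\operatorname{cov}\{m_1(x_1),m_2(x_2)\}$, which may have infinite rank, and its $k$th moment contains interactions of order $k$. Accurate approximation can therefore require many components, each with its own spline coefficients.

Several lines of work bear on this question. Support and consistency of DDP mixtures are studied by Barrientos et al. (2012), Pati et al. (2013) and Iturriaga et al. (2024). Adaptive rates are available for predictor-dependent weights (Norets and Pati 2017) and for series priors (Shen and Ghosal 2016), with exponents that deteriorate with the number of relevant predictors. Nearly parametric rates hold for normal mixtures with a finite-dimensional mixing parameter (Ghosal and van der Vaart 2001; Jiang and Guntuboyina 2021). To our knowledge, no contraction rate has been published for the additive DDP.

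In this work we show that, with component-specific knots, the benefit of additivity survives up to logarithmic factors, for mixtures of additive functions of smoothness $s>1/2$. The interactions created by mixing have dominating mixed smoothness, and it is well known that *linear* expansions approximate such functions at nearly one-dimensional cost (Lin 2000; Dũng et al. 2018). Our main contribution is to reach the same cost with a *positive mixture of additive kernels*, counting every coefficient of every component. We also show that the analogous prior with a shared basis does not attain the rate.

Section 2 describes the model and Section 3 states the results. Section 4 discusses their scope. The proofs are in Appendices A–C.

## 2 The Bayesian nonparametric model

### 2.1 The additive mixture

The two groups are modeled independently, so we describe one of them. We observe $n$ independent pairs $(x_i,y_i)$. The predictor has an arbitrary distribution $\mu$ on $[0,1]^p$, and the response has conditional density $f^*(y\mid x)$. A categorical predictor may be coded as finitely many points of $[0,1]$.

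Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Let $\psi^{K,d}_1,\dots,\psi^{K,d}_{K+d}$ be the B-splines of degree $d\ge1$ on $K$ equal subintervals of $[0,1]$. They are nonnegative and sum to one, so no intercept is needed. The model is
$$f(y\mid x)=\sum_{j\ge1}\omega_j\,\phi_{\sigma_j}\{y-m_j(x)\},\qquad m_j(x)=\sum_{l=1}^p\sum_{i=1}^{K_j+d_j}\beta_{jli}\,\psi_i^{K_j,d_j}(x_l).\tag{1}$$
Accuracy is measured by the Hellinger distance,
$$h^2(f,f')=\iint(\sqrt f-\sqrt{f'})^2\,dy\,d\mu .$$

### 2.2 The prior specification

The weights are those of a Dirichlet process: $\omega_j=v_j\prod_{i<j}(1-v_i)$, with independent $v_j\sim\mathrm{Beta}(1,\alpha)$. The atoms are independent and identically distributed, independently of the weights, as follows.

- The variables $K_j$, $d_j$ and $\sigma_j^2$ are independent.
- $K_j$ is geometric on $\{1,2,\dots\}$ and $\sigma_j^2$ is inverse-gamma.
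- $d_j$ has any distribution with an exponential moment. A fixed degree is allowed.
- Given these variables, the $\beta_{jli}$ are independent $N(0,1)$.

All hyperparameters are fixed. We denote this prior by $\Pi$. It is an ordinary Dirichlet process mixture whose base measure includes the choice of basis.

For comparison, $\Pi^{\rm sh}$ denotes the *shared-basis* prior. Here the degree $d$ is fixed, a single geometric $K$ is drawn, and $K_j=K$ for every $j$. Everything else is unchanged.

### 2.3 The class of true densities

For an additive function $m=\sum_l m_l(x_l)$, given with its components, let $\|m\|_s$ be the sum of their $s$-Hölder norms on $[0,1]$. These norms include the supremum norm. For $B\ge1$, let $\mathcal P_s(B)$ consist of the densities
$$f^*(y\mid x)=\int\phi_\sigma\{y-m(x)\}\,dG^*(m),\qquad B^{-1}\le\sigma\le B,\qquad \int e^{\|m\|_s/B}\,dG^*(m)\le2,\tag{2}$$
where $G^*$ is a probability distribution on additive functions.

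The distribution $G^*$ may be nonatomic and infinite-dimensional, and $m_1,\dots,m_p$ may be arbitrarily dependent. For a suitable $B$, the class contains additive Gaussian random effects with $s$-Hölder paths. It also allows component-specific scales in a compact subset of $(0,\infty)$, since excess variance can be absorbed in a random intercept.

## 3 The results

### 3.1 The contraction rate

The following theorem and its corollary are proved in Appendix B.

**Theorem 1.** *Fix $p\ge1$, $B\ge1$ and $s>1/2$, and suppose that $\Pi(d_1\ge2s-1)>0$. There is a constant $t$, depending only on $p,s,B$ and the prior, such that, with $\varepsilon_n=n^{-s/(2s+1)}(\log n)^t$,*
$$\sup_\mu\ \sup_{f^*\in\mathcal P_s(B)}E\,\Pi\{h(f,f^*)>\varepsilon_n\mid\text{data}\}\longrightarrow0 .$$

Cubic splines thus adapt to every $s\in(1/2,2]$, and a geometric prior on the degree adapts to every $s>1/2$. The power of $n$ does not depend on $p$.

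**Corollary 1.** *Suppose that both groups satisfy the assumptions of Theorem 1, with independent priors, independent samples of size at least $n$, and design distributions $\mu_0,\mu_1$. Let $\nu$ be a probability measure with $\nu\le B\mu_0$ and $\nu\le B\mu_1$. Fix $a\in(0,1/2)$ and put*
$$\Delta(x)=\int_0^1|\mathrm{ROC}-\mathrm{ROC}^*|(u\mid x)\,du+\sup_{a\le u\le1-a}|\mathrm{ROC}-\mathrm{ROC}^*|(u\mid x).$$
*For some constant $C$, the expected posterior probability of $\|\Delta\|_{L^2(\nu)}>C\varepsilon_n$ tends to zero, uniformly over the true densities. The same holds for $\|\mathrm{AUC}-\mathrm{AUC}^*\|_{L^2(\nu)}$.*

These rates are minimax up to the logarithmic factor. Indeed, take a uniform design, $N(0,1)$ in the healthy group, and $N\{m_1(x_1),1\}$ in the diseased group, with $m_1$ in a small Hölder ball. Then $\mathrm{AUC}(x)=\Phi\{m_1(x_1)/\sqrt2\}$. Both the Hellinger distance and the $L^2$ distance between AUC functions are equivalent to the $L^2$ distance between regression functions. For the latter, $n^{-s/(2s+1)}$ is a lower bound (Stone 1982).

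### 3.2 The approximation theorem

Define the *size* of a finite mixture of the form (1) as $\sum_jK_j$. For fixed $p$ and degree, it is proportional to the total number of parameters. Theorem 1 rests on the next result, proved in Appendix A.

**Theorem 2.** *Let $1/2<s\le(d+1)/2$. There are constants $C$ and $\varepsilon_0$, depending only on $p,s,d,B$, with the following property. Let $f^*\in\mathcal P_s(B)$ have scale $\sigma$, let $\mu$ be arbitrary, and let $0<\varepsilon<\varepsilon_0$ and $L=\log(1/\varepsilon)$. There is a finite mixture $f$ of the form (1), with degree $d$, scales $\sigma/\sqrt2$ and coefficients bounded by $L^C$, such that*
$$h(f,f^*)\le L^C\varepsilon,\qquad \sum_jK_j\le L^C\varepsilon^{-1/s}.$$

A single $s$-Hölder curve already requires order $\varepsilon^{-1/s}$ knots in the worst case. Theorem 2 says that an arbitrary mixture of additive functions costs only a logarithmic factor more.

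The construction replaces half of the noise variance by an additive Gaussian process of constant variance, which leaves the density unchanged. Reweighting the paths of that process by a Hermite polynomial then creates a prescribed product interaction. An interaction at resolutions $J_1\ge\dots\ge J_p$ is a sum of about $J_2\cdots J_p$ products, and each product needs about $J_1$ knots. Only interactions with $J_1\cdots J_p\le\varepsilon^{-1/s}$ matter. The approximation therefore uses few fine components and many coarse ones.

### 3.3 The cost of a shared basis

With a shared basis, coarse components carry as many coefficients as fine ones. The next theorem, proved in Appendix C, shows that this slows the posterior down.

**Theorem 3.** *Let $p\ge2$, $1<s<d+1$, $B\ge1$, and let $\mu$ be uniform. There are $c>0$ and densities $f_n^*\in\mathcal P_s(B)$ such that, for samples of size $n$ from $f_n^*$,*
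$$E\,\Pi^{\rm sh}\{h(f,f_n^*)\le n^{-s/(2s+1)+c}\mid\text{data}\}\longrightarrow0 .$$

For cubic splines and $s=2$, for example, $\Pi$ attains $n^{-2/5}$ up to logarithms uniformly over the class, whereas $\Pi^{\rm sh}$ loses a power of $n$.

## 4 Concluding remarks

Over the class (2), and under the conditions of Theorem 1, the additive DDP lets the whole distribution of the marker change with the predictors at only a logarithmic cost relative to a single regression curve. Theorems 1 and 3 suggest placing the prior on the number of knots inside the base measure.

The number of predictors is fixed, and the logarithmic factor in our proof grows with it. The truth must be a mixture of additive regressions with scale bounded away from zero. We do not treat $s\le1/2$ or the coverage of credible bands, and the positive results do not cover a fixed degree with $s>(d+1)/2$. Finally, Inácio de Carvalho et al. (2013) place hyperpriors on the mean and covariance of the coefficients. Theorem 3 holds these fixed, and leaves open how much of the loss a hierarchical specification can recover.

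## Appendix A: Proof of Theorem 2

### A.1 The conventions

Rescaling $y$ and enlarging $B$, we assume that $\sigma=1$. Constants $C,c>0$ may change between lines, and $\varepsilon$ is sufficiently small. We write $a\preceq b$ for $a\le L^Cb$. A function $\eta(x,y)$ is *negligible* if $\sup_x\int|\eta|\,dy=O(\varepsilon^A)$ for every $A$. All bounds are uniform in $f^*$ and $\mu$.

Let $D=-\partial/\partial y$, so that $D^k\phi=\mathrm{He}_k\,\phi$, where $\mathrm{He}_k$ is the Hermite polynomial. Recall that
$$|\mathrm{He}_k(y)|\le(|y|+\sqrt k)^k,\qquad \int\mathrm{He}_k^2\,\phi=k! .$$
Put $\gamma=(2p+2)^{-1/2}$, $\Lambda=2L/\gamma$, $\rho=2^{-1/2}$ and $M=\lceil L^5\rceil$. Using the first bound on $|y|\le L$ and Cauchy–Schwarz elsewhere gives
$$\Lambda^{-k}|D^k\phi(y)|\le\phi(y)+\text{negligible},\qquad k\le L^2.\tag{3}$$
For $k\le L^2$ and $|z|\le CL^2$,
$$D^k\phi(y-z)=\sum_{i<M}\frac{z^i}{i!}D^{k+i}\phi(y)+\text{negligible},\tag{4}$$
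because the remainder has $L^1$ norm at most $|z|^M\sqrt{(k+M)!}/M!$. The same expansion holds for $\phi_\rho$.

We use three classical facts. For (F1) and (F2) see DeVore and Lorentz (1993), and for (F3) see Richter (1957).

**(F1)** An $s$-Hölder function $u$ on $[0,1]$ has a $2\pi$-periodic extension of comparable norm. Its de la Vallée Poussin means give trigonometric polynomials of degree at most $2^j$ with uniform error at most $C2^{-js}\|u\|_s$. Both operations can be taken linear.

**(F2)** A trigonometric polynomial $u$ of degree $J$ is within $C(J/K)^{d+1}\|u\|_\infty$, on $[0,1]$, of a spline of degree $d$ on $K$ intervals with coefficients bounded by $C\|u\|_\infty$.

**(F3)** The integrals of $N$ integrable functions under a probability measure are reproduced by a probability measure on at most $N+1$ points.

The use of (F3) to discretize normal mixtures follows Ghosal and van der Vaart (2001). Supremum norms of trigonometric polynomials are taken over a full period.

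### A.2 Two lemmas

The first lemma realizes a product interaction by a positive mixture of additive kernels.

**Lemma 1.** *Let $S\subset\{1,\dots,p\}$ and $1\le|S|\le k\le L^2$. Let $g=\sum_lg_l(x_l)$. Suppose that the $g_l$, and the $u_l$ for $l\in S$, are real trigonometric polynomials of degree at most $J\ge1$, with $\|g_l\|_\infty\le CL^2$ and $\|u_l\|_\infty\le1$. For $|b|\le\Lambda^{-k}$ put*
$$\Gamma(x,y)=\phi\{y-g(x)\}+b\prod_{l\in S}u_l(x_l)\,D^k\phi\{y-g(x)\}.$$
*For every $\theta\in(0,1]$ there is a finite mixture $f$ of the form (1), with degree $d$, scales $\rho$, coefficients $\preceq1$ and size $\preceq J\theta^{-1/(d+1)}$, such that*
$$|f-\Gamma|\le\theta\,\phi\{y-g(x)\}+\text{negligible}.$$

*Proof.* Set $u_l=1$ for $l\notin S$. By the Fejér–Riesz theorem, $1-u_l^2=|q_l|^2$ for a complex trigonometric polynomial $q_l$ of degree at most $2J$. Hence $w_l=(u_l,\operatorname{Re}q_l,\operatorname{Im}q_l)$ has unit length everywhere. For a standard normal vector $\xi=(\xi_0,\xi_1,\dots,\xi_p)\in\mathbb R\times(\mathbb R^3)^p$, define
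$$\zeta_\xi(x)=\gamma\Big\{\xi_0+\sum_{l=1}^p\langle\xi_l,w_l(x_l)\rangle\Big\},\qquad P(\xi)=\mathrm{He}_{k-|S|}(\xi_0)\prod_{l\in S}\xi_{l1}.$$
The function $\zeta_\xi$ is additive, and $\zeta_\xi(x)\sim N(0,1/2)$ for every $x$. Gaussian integration by parts gives the exact identity
$$E\big[\{1+b\gamma^{-k}P(\xi)\}\,\phi_\rho\{y-g(x)-\zeta_\xi(x)\}\big]=\Gamma(x,y).\tag{5}$$

On the cube $\|\xi\|_\infty\le L$ we have $|P|\le(2L)^k$, so the weight in (5) is nonnegative there. The complement contributes a negligible amount, by Cauchy–Schwarz and $EP^2\le k!\le L^{2k}$. Since $EP=0$, restricting to the cube and normalizing gives a probability mixture that differs negligibly from $\Gamma$.

By (F3), replace the mixing measure by one on $\preceq1$ points of the cube with the same moments of degree less than $M$. As $\zeta_\xi(x)$ is linear in $\xi$, (4) shows that the change is negligible.

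Finally, use (F2) to replace each mean $g+\zeta_\xi$ by an additive spline with uniform error at most $\theta/L^2$. This takes $\preceq J\theta^{-1/(d+1)}$ intervals. Within distance $L$ of its mean, each kernel changes by a relative amount at most $\theta/2$. Elsewhere the change is negligible. By (3), $\Gamma\le2\phi(y-g)+\text{negligible}$, which completes the proof. ∎

The second lemma gives a cubature rule that remains valid, with a controlled change, when the integrand is multiplied by an arbitrary function.

**Lemma 2.** *Let $\mathcal V,\mathcal W$ be finite-dimensional spaces of bounded measurable functions on a probability space with measure $G$, and let $\dim\mathcal V\le N$. There are at most $\dim\mathcal W+N^2+1$ points $m_a$, probabilities $\pi_a$, and functions $\kappa_a$ with $\|\kappa_a\|_{L^1(G)}\le N$, such that*
$$\int w\,dG=\sum_a\pi_aw(m_a),\qquad \int Uv\,dG=\sum_a\pi_av(m_a)\int U\kappa_a\,dG$$
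*for all $w\in\mathcal W$, all $v\in\mathcal V$ and all bounded measurable $U$.*

*Proof.* By Auerbach's lemma, the image of $\mathcal V$ in $L^1(G)$ has a basis $e_i$ of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, these functionals are represented by functions $\chi_i$ with $|\chi_i|\le1$. Thus $v=\sum_i(\int v\chi_i\,dG)e_i$ almost everywhere.

Apply (F3) to $\mathcal W$ and the products $v\chi_i$, and set $\kappa_a=\sum_i\chi_i(m_a)e_i$. Then $v=\sum_a\pi_av(m_a)\kappa_a$ almost everywhere. Multiply by $U$ and integrate. ∎

### A.3 The construction

**Step 1: Expansion of one kernel.** Conditioning $G^*$ on $\|m\|_s\le L^2$ changes $f^*$ negligibly. Call the conditioned measure $G$.

Let $m_{l,j}$ be the approximation of $m_l$ in (F1). For an integer $j_0$ chosen below, put
$$g=\sum_lm_{l,j_0}(x_l),\qquad \delta_{l,j}=m_{l,j}-m_{l,j_0}\quad(j\ge j_0).$$
We require $j_0$ to be large enough that $\|\delta_{l,j}\|_\infty\le CL^22^{-j_0s}\le1/(2\Lambda)$.

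A *term* $\tau$ consists of a nonempty $S\subset\{1,\dots,p\}$ and integers $k_l\ge1$ and $j_l>j_0$, for $l\in S$, with $k_\tau=\sum_{l\in S}k_l\le L^2$. Define
$$U_\tau(x;m)=\prod_{l\in S}\frac{\delta_{l,j_l}(x_l)^{k_l}-\delta_{l,j_l-1}(x_l)^{k_l}}{k_l!}.$$
Expand $\phi(y-m)$ about $g$ up to order $L^2$, apply the multinomial theorem, and telescope each power over $j_l$. This gives
$$\phi\{y-m(x)\}=\phi\{y-g(x)\}+\sum_\tau U_\tau(x;m)\,D^{k_\tau}\phi\{y-g(x)\}+\text{negligible}.\tag{6}$$

The $l$th factor of $U_\tau$ has degree at most $L^22^{j_l}$ and supremum norm at most $CL^22^{-j_ls}(2\Lambda)^{1-k_l}$. Hence $\Lambda^{k_\tau}U_\tau$ equals $b_\tau$ times a product of univariate trigonometric polynomials bounded by one, where
$$b_\tau=\prod_{l\in S}CL^32^{-k_l-j_ls}.$$
Put also $\tilde b_\tau=b_\tau\prod_{l\in S}3L2^{j_l/2}$. Since $s>1/2$,
$$\sum_\tau\tilde b_\tau\le\{1+CL^42^{-j_0(s-1/2)}\}^p-1 .$$
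We can therefore fix $j_0$, with $2^{j_0}\preceq1$, so that this sum is at most $1/4$ and the earlier requirement holds.

**Step 2: Reduction to a few coarse means.** Let $\mathcal V$ be spanned by the functions $m\mapsto g(x)^i$, for $x\in[0,1]^p$ and $0\le i<M$. They lie in the span of the Fourier coefficients of the $g^i$. Thus
$$\dim\mathcal V\le N:=M(2M2^{j_0}+1)^p\preceq1 .$$

Call a term *high* if some $j_l>j'$, and *low* otherwise. Choose $j'$, with $2^{j'}\preceq1$, so that the sum of $\tilde b_\tau$ over high terms is at most $1/(4N)$. Put $\lambda_\tau=N$ for high terms and $\lambda_\tau=1$ for low terms. Then
$$\sum_\tau\lambda_\tau\tilde b_\tau\le\tfrac12.\tag{7}$$

Let $\mathcal W$ be spanned by $\mathcal V$ and the functions $m\mapsto U_\tau(x;m)g(x)^i$, for low $\tau$ and $i<M$. Counting Fourier coefficients again gives $\dim\mathcal W\preceq1$. Lemma 2 provides $\preceq1$ points $m_a$. Let $g_a$ be their coarse parts, write $\phi_a=\phi\{y-g_a(x)\}$, and define
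$$T_{\tau a}(x)=\begin{cases}U_\tau(x;m_a),&\tau\text{ low},\\[2pt] \int U_\tau(x;m)\kappa_a(m)\,dG(m),&\tau\text{ high}.\end{cases}$$
In both cases $T_{\tau a}$ is an integral of $U_\tau$ against a signed measure of total variation at most $\lambda_\tau$. Moreover,
$$\int U_\tau(x;m)g(x)^i\,dG=\sum_a\pi_aT_{\tau a}(x)g_a(x)^i,\qquad i<M,$$
and the same identity holds with $U_\tau$ and $T_{\tau a}$ replaced by one. Integrating (6) and using (4), we obtain
$$f^*=\sum_a\pi_a\Big\{\phi_a+\sum_\tau T_{\tau a}(x)D^{k_\tau}\phi_a\Big\}+\text{negligible}.\tag{8}$$
The remainders are summable by (7). With $\bar f=\sum_a\pi_a\phi_a$, (3) and (7) also give
$$f^*\ge\bar f/2-\text{negligible}.\tag{9}$$

**Step 3: Decomposition into products.** For a term $\tau$, put
$$V=\prod_{l\in S}2^{j_l},\qquad J=\max_{l\in S}2^{j_l},\qquad Q=\varepsilon^{-1/s}/V .$$
Discard the terms with $Q<1$. They satisfy
$$\sum_{\tau:\,Q<1}\Lambda^{k_\tau}\|T_{\tau a}\|_\infty\preceq\sum_{i>\log_2\varepsilon^{-1/s}}i^p2^{-is}\preceq\varepsilon.\tag{10}$$
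There remain $\preceq1$ terms, each with $\lambda_\tau b_\tau\preceq V^{-s}=\varepsilon Q^s$. We claim that each has a decomposition
$$\Lambda^{k_\tau}T_{\tau a}(x)=\sum_{i=1}^{I}c_i\prod_{l\in S}u_{il}(x_l)+R(x),\tag{11}$$
where the $u_{il}$ are trigonometric polynomials of degree at most $L^2J$, bounded by one, and
$$I\preceq V/J,\qquad\sum_i|c_i|\le\lambda_\tau\tilde b_\tau,\qquad\sum_i|c_i|\preceq\varepsilon Q^{2s},\qquad\|R\|_{L^2(\mu)}\preceq\varepsilon.\tag{12}$$

Suppose first that $V/J\ge Q^{2s}$. We use Maurey's sampling argument (Pisier 1981). Draw $I=\lceil Q^{2s}\rceil$ independent points from the normalized absolute value of the signed measure defining $T_{\tau a}$, and form the unbiased sample average. Its coefficients have absolute sum at most $\lambda_\tau b_\tau$. Its expected squared $L^2(\mu)$ error is at most $(\lambda_\tau b_\tau)^2/I\preceq\varepsilon^2$. Some realization therefore satisfies (12).

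Suppose next that $V/J<Q^{2s}$. Keep one factor with the largest $j_l$, and expand the others in the basis $1,\cos(ix_l),\sin(ix_l)$. By Parseval and Cauchy–Schwarz, a polynomial bounded by one and of degree at most $L^22^{j_l}$ has coefficients with absolute sum at most $3L2^{j_l/2}$. There are $\preceq V/J$ products of basis functions. After integration over $m$, the coefficient of each product is a trigonometric polynomial in the remaining variable. Take $c_i$ to be its supremum norm. Then $R=0$, $\sum_i|c_i|\le\lambda_\tau\tilde b_\tau$, and
$$\sum_i|c_i|\preceq\varepsilon Q^s(V/J)^{1/2}\le\varepsilon Q^{2s}.$$
This proves the claim.

**Step 4: The mixture and its size.** Fix $a$. To each summand of (11), assign the weight $|c_i|$ and the function
$$\Gamma=\phi_a+\operatorname{sign}(c_i)\Lambda^{-k_\tau}\prod_{l\in S}u_{il}(x_l)\,D^{k_\tau}\phi_a .$$
By (7) and (12), these weights sum over all retained terms to at most $1/2$. Assign the remaining weight to $\phi_a$. This convex combination equals the expression in braces in (8), except for the discarded terms and the remainders $R$.

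Replace each $\Gamma$ by the mixture of Lemma 1 with $\theta=Q^{-2s}$. Since $2s\le d+1$, the total size for one term is
$$\preceq\frac VJ\cdot J\,Q^{2s/(d+1)}\le VQ=\varepsilon^{-1/s}.$$
Apart from a negligible function, the error for that term is at most $\theta\sum_i|c_i|\,\phi_a\preceq\varepsilon\phi_a$.

Replace the remaining $\phi_a$ by Lemma 1 with $b=0$ and $\theta=\varepsilon$. This has size $\preceq\varepsilon^{-1/(d+1)}\le\varepsilon^{-1/s}$. Averaging over $a$ with weights $\pi_a$ gives a mixture $f$ of size $\preceq\varepsilon^{-1/s}$, with coefficients $\preceq1$.

**Step 5: The Hellinger error.** By (3), (8)–(12) and Step 4, there are functions $e_a(x)\ge0$ with $\|e_a\|_{L^2(\mu)}\preceq\varepsilon$, and a negligible $\eta\ge0$, such that
$$|f-f^*|\le\sum_a\pi_ae_a\phi_a+\eta,\qquad f^*\ge\bar f/2-\eta .$$
Put $W=\sum_a\pi_ae_a^2\phi_a$. By Cauchy–Schwarz, $|f-f^*|\le(\bar fW)^{1/2}+\eta$.

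Where $\bar f\ge4\eta$, we have $f^*\ge\bar f/4$, so
$$(\sqrt f-\sqrt{f^*})^2\le(f-f^*)^2/f^*\le8W+2\eta .$$
Elsewhere, $(\sqrt f-\sqrt{f^*})^2\le|f-f^*|\le W/2+3\eta$. Integration gives $h^2(f,f^*)\preceq\varepsilon^2$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Constants may now also depend on the prior. Let
$$\mathcal K(\epsilon)=\{f:\ E^*\log(f^*/f)\le\epsilon^2,\ \ E^*\log^2(f^*/f)\le\epsilon^2\},$$
where $E^*$ is expectation under the true joint distribution.

**Lemma 3.** *Let $f^*\in\mathcal P_s(B)$. Let $f^\circ$ be a finite mixture (1) with a common scale in $[1/(2B),B]$, a fixed degree of positive prior probability, coefficients $\preceq1$ and size $T\le\varepsilon^{-C}$. If $h(f^\circ,f^*)\preceq\varepsilon$, then, for some $C'$,*
$$\Pi\{\mathcal K(L^{C'}\varepsilon)\}\ge\exp(-L^{C'}T).$$
*The same holds for $\Pi^{\rm sh}$ if all components of $f^\circ$ have the same $K$.*

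*Proof.* Let $f^\circ$ have $N\le T$ components. Write its weights in stick-breaking form, with last stick equal to one. Consider the event that:

- the first $N$ sticks are within $\varepsilon^2/N^2$ of these values;
- the first $N$ atoms have the same bases as those of $f^\circ$;
- their coefficients and scales are within $\varepsilon^2$ of those of $f^\circ$.

There are $O(T)$ continuous constraints, each of probability at least $\exp(-L^C)$. The choice of bases has probability at least $e^{-CT}$. The event therefore has probability at least $\exp(-L^{C'}T)$.

On this event $\sup_x\int|f-f^\circ|\,dy\le C\varepsilon^2$, so $h(f,f^*)\preceq\varepsilon$. The first $N$ components carry at least half of the weight, so $R=f^*/f$ satisfies $\log R\le L^C(1+y^2)$. By (2), $y$ has exponential tails under $f^*$. Thus $\{|y|>L^2,\ R>1\}$ contributes $O(\varepsilon^2)$ to the first two moments of $\log R$.

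Off that set, $\log R\le L^C$. There, both $\log R-1+R^{-1}$ and $\log^2R$ are $\preceq(1-R^{-1/2})^2$. The result follows from $E^*R^{-1}=1$ and $E^*(1-R^{-1/2})^2=h^2(f,f^*)$. ∎

**Proof of Theorem 1.** We apply Theorem 2.1 of Ghosal and van der Vaart (2001) to the joint densities with respect to $\mu\times$ Lebesgue measure. It states the following. Suppose that $\bar\varepsilon_n\le\epsilon_n\to0$, that $n\bar\varepsilon_n^2\to\infty$, and that there are sets $\mathcal S_n$ with
$$\Pi\{\mathcal K(\bar\varepsilon_n)\}\ge e^{-n\bar\varepsilon_n^2},\qquad\Pi(\mathcal S_n^c)\le Ce^{-5n\bar\varepsilon_n^2},\qquad\log\mathcal N(\epsilon_n/2,\mathcal S_n,h)\le Cn\epsilon_n^2,$$
where $\mathcal N$ is the covering number. Then the posterior contracts at a constant multiple of $\epsilon_n$. The bounds in its proof depend only on the displayed quantities, so the conclusion is uniform when the conditions are.

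Take $\varepsilon=n^{-s/(2s+1)}$, so that $\varepsilon^{-1/s}=n\varepsilon^2$. Fix a degree $d\ge2s-1$ of positive prior probability. Theorem 2 and Lemma 3 give the first condition with $\bar\varepsilon_n=\varepsilon(\log n)^C$.

For the other two we use a stick-breaking sieve, as in Shen et al. (2013). Put $H=\lceil n\bar\varepsilon_n^2\rceil=o(n)$. Let $\mathcal S_n$ consist of the mixtures with
$$\sum_{j>H}\omega_j\le\frac1n,\qquad\sum_{j\le H}(K_j+d_j)\le C_1H,\qquad|\beta_{jli}|\le n,\quad\frac1n\le\sigma_j\le e^n\quad(j\le H).$$
Since $-\log\sum_{j>H}\omega_j$ is gamma with shape $H$ and rate $\alpha$,
$$\Pi\Big(\sum_{j>H}\omega_j>1/n\Big)\le(e\alpha\log n/H)^H.\tag{13}$$
By Chernoff's bound, the second restriction fails with probability at most $e^{-5H}$ if $C_1$ is large. Given that restriction, the others fail with probability at most $CHe^{-cn}$. This proves the second condition.

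To cover $\mathcal S_n$, enumerate the first $H$ bases. Discretize the weights and coefficients with mesh $n^{-2}$, and the scales with ratio $1+1/n$. There are $n^{O(H)}$ choices. Because B-splines are nonnegative and sum to one, the $L^1$ error is $O(1/n)$ at every $x$. The third condition therefore holds with $\epsilon_n=\bar\varepsilon_n\sqrt{\log n}$. ∎

**Proof of Corollary 1.** For $i=0,1$, let $\Delta_i(x)=\sup_y|F_i-F_i^*|(y\mid x)$. Then $\|\Delta_i\|_{L^2(\nu)}\le\sqrt B\,h(f_i,f_i^*)$.

Replacing $F_1^*$ by $F_1$ moves the ROC curve vertically by at most $\Delta_1$. Replacing $F_0^*$ by $F_0$ moves it horizontally by at most $\Delta_0$. The area between the two curves is therefore at most $\Delta_0+\Delta_1$, and so is the difference between the AUCs.

By (2), the quantiles of $F_0^*$ at levels in $[a/2,1-a/2]$ lie in a fixed bounded interval, and $f_0^*$ is uniformly bounded below on it. Also $f_1^*\le B$. Thus $\mathrm{ROC}^*(\cdot\mid x)$ is uniformly Lipschitz on $[a/2,1-a/2]$.

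If $\Delta_0\le a/2$, the supremum in the definition of $\Delta$ is at most $C\Delta_0+\Delta_1$. Otherwise it is at most $1\le2\Delta_0/a$. Hence $\Delta\le C(\Delta_0+\Delta_1)$, and Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 3

We compare an upper bound on the prior mass of a small ball with a lower bound on the marginal likelihood, following the method of Castillo (2008).

**The true density.** In this appendix $L=\log n$ and $n$ is large. For a small $\kappa>0$, put
$$r=4\lceil n^\kappa\rceil,\qquad J=\big\lceil(n/\sqrt r)^{1/(2s+1)}\big\rceil,\qquad\varepsilon=J^{-s},\qquad H=\lceil rJ/L\rceil .$$
Then $n\varepsilon^2\le\sqrt r\,J$. Since $s>1$, we can fix $\kappa$ so small that
$$r^{2s+2}J\varepsilon\le n^{-\kappa},\qquad r/J\le n^{-\kappa}.\tag{14}$$
Write $\chi_i(z)=\cos(2\pi iz)$. Let $f_n^*$ be the equally weighted mixture, with unit scale, of the $2r$ regressions
$$c_0\varepsilon\chi_J(x_1)\pm\lambda\{\chi_i(x_1)+\chi_i(x_2)\},\qquad1\le i\le r,\quad\lambda=c_0r^{-s}.$$
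For a small constant $c_0$, $f_n^*\in\mathcal P_s(B)$. Its conditional mean is $c_0\varepsilon\chi_J(x_1)$. In the orthogonal ANOVA decomposition of its conditional second moment, the $(x_1,x_2)$ interaction is $2A$, where
$$A=\frac{\lambda^2}{r}\sum_{i\le r}\chi_i\otimes\chi_i .$$
This kernel has $r$ singular values equal to $\lambda^2/(2r)$.

Let $\mathcal B=\{f:h(f,f_n^*)\le\varepsilon/L^7\}$. Its radius exceeds $n^{-s/(2s+1)+c}$ for some $c>0$. We first show that
$$\Pi^{\rm sh}(\mathcal B)\le3e^{-H}.\tag{15}$$
By the geometric tail and (13), outside an event of prior probability $2e^{-H}$ we have $K\le rJ$ and $\sum_{j>H}\omega_j\le1/n$. Consider $f\in\mathcal B$ with these two properties.

**Step 1: The first two moments.** Call component $j$ *bad* if $\sigma_j>L$ or $\|m_j\|_\infty>(4p+1)L$. A bad component gives probability at least $c/K$ to $\{|y|>L\}$, on average over $x$. This is clear if $\sigma_j>L$.

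In the other case, either $|m_j|>L$ everywhere, or one of its univariate summands has oscillation greater than $4L$. Every section of $m_j$ in that coordinate then has supremum norm greater than $2L$. By Markov's polynomial inequality on one knot interval, the section exceeds $L$ in absolute value on a set of length at least $c/K$.

The probability of $\{|y|>L\}$ under $f$ is at most twice its probability under $f_n^*$, plus $2h^2(f,f_n^*)$. It is therefore at most $\varepsilon^2$. By (14), the bad components have total weight at most $CK\varepsilon^2\le C\varepsilon n^{-\kappa}$.

Let $I$ be the set of $j\le H$ that are not bad. Compare the integrals of $y\,1\{|y|\le L^3\}$ and $y^2\,1\{|y|\le L^3\}$ under $f(\cdot\mid x)$ and $f_n^*(\cdot\mid x)$. They differ by at most $2L^6h(f,f_n^*)=o(\varepsilon)$ in $L^2(dx)$. Components outside $I$ contribute $o(\varepsilon)$. For components in $I$, and for $f_n^*$, the truncation has an effect smaller than any power of $n$. Consequently,
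$$\Big\|\sum_{j\in I}\omega_jm_j-c_0\varepsilon\chi_J(x_1)\Big\|_2=o(\varepsilon),\qquad\Big\|\sum_{j\in I}\omega_j\,\bar m_{j1}\otimes\bar m_{j2}-A\Big\|_2\le\varepsilon.\tag{16}$$
Here $\bar m_{jl}$ is the $l$th univariate summand of $m_j$, centered to have integral zero.

**Step 2: Many knots and many components are needed.** Integrate the first relation in (16) over $x_2,\dots,x_p$. It follows that a univariate spline on $K$ intervals is within $o(1)$ of $\chi_J$ in $L^2$. Such a spline has at most $K(d+1)$ sign changes. If $K(d+1)\le J/2$, it does not change sign on at least half of the periods of $\chi_J$, and the distance is bounded below. Hence $K\ge cJ$.

Let $I_0$ consist of the $r/2$ heaviest components in $I$, or all of them if there are fewer. Every kernel of rank at most $r/2$ is at distance at least $(r/2)^{1/2}\lambda^2/(2r)$ from $A$. Also $\|\bar m_{j1}\otimes\bar m_{j2}\|_2\le CL^2$ for $j\in I$. By (14) and (16), the set $I\setminus I_0$ therefore carries weight at least $cr^{-2s-1/2}/L^2$. Thus $|I_0|=r/2$, and by (14),
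$$\omega_j\ge\frac{c\,r^{-2s-1/2}}{L^2H}\ge\varepsilon,\qquad j\in I_0.\tag{17}$$

**Step 3: A small-ball bound.** Condition on $K\ge cJ$ and on the weights. Fix any $I\subset\{1,\dots,H\}$ whose $r/2$ heaviest members $I_0$ have weights at least $\varepsilon$. We bound the probability of the second relation in (16).

Let $\xi_j$ and $\eta_j$ be the coefficient vectors of $m_j$ in the first two coordinates, projected orthogonally to $(1,\dots,1)$. They are independent standard normal vectors in dimension $q=K+d-1\ge K$, and they determine $\bar m_{j1}$ and $\bar m_{j2}$.

The $L^2$ stability of B-splines (DeVore and Lorentz 1993) and their partition of unity give $\|\bar m_{j1}\|_2\ge cK^{-1/2}|\xi_j|$. Applied in both variables, this shows that (16) confines the matrix
$$Z=\sum_{j\in I}\omega_j\xi_j\eta_j^\top$$
to a fixed set of Frobenius diameter at most $CK\varepsilon$.

Apply Gram–Schmidt to $\xi_j$, $j\in I_0$. The successive residual lengths are independent chi variables, each with at least $K/2$ degrees of freedom by (14). For a small $c_1$, each is below $c_1\sqrt K$ with probability at most $e^{-K}$. Hence, except with probability $2^re^{-rK/4}$, there is a set $I_1\subset I_0$ of $r/4$ indices whose residual lengths are at least $c_1\sqrt K$. The Gram determinant of $(\xi_j)_{j\in I_1}$ is then at least $(c_1^2K)^{r/4}$.

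The set $I_1$ does not depend on the $\eta_j$. Condition on everything except $(\eta_j)_{j\in I_1}$, which is standard normal in dimension $N=rq/4$. The map from this vector to $Z$ is affine and injective, with $N$-dimensional Jacobian at least $(c_1\varepsilon\sqrt K)^N$. The normal density is at most one, and an $N$-dimensional ball of radius $R$ has volume at most $(CR/\sqrt N)^N$. The conditional probability is therefore at most
$$\left(\frac{CK\varepsilon}{\varepsilon\sqrt K\sqrt N}\right)^N\le(C/\sqrt r)^N\le e^{-rK/4}.$$
A union bound over the $2^H$ sets $I$ gives at most $2^{H+r+1}e^{-crJ}\le e^{-H}$. This proves (15).

**Step 4: The marginal likelihood.** Drop the summand $c_0\varepsilon\chi_J$ from each true regression. By (F2) after rescaling the argument, the remaining part is approximated within $C\varepsilon$ by splines on
$$K'=\lceil r(J/r)^{s/(d+1)}\rceil$$
intervals. This gives a shared-basis mixture of size $2rK'$ within Hellinger distance $C\varepsilon$ of $f_n^*$. Lemma 3 yields $\Pi^{\rm sh}\{\mathcal K(L^C\varepsilon)\}\ge\exp(-L^CrK')$.

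Lemma 8.1 of Ghosal et al. (2000) states that the integrated likelihood ratio is at least $\Pi^{\rm sh}\{\mathcal K(\epsilon)\}e^{-2n\epsilon^2}$, except with probability $1/(n\epsilon^2)$. So, with probability tending to one, the denominator of the posterior is at least
$$\exp\{-L^C(rK'+\sqrt r\,J)\}=e^{-o(H)}.$$
The last equality uses $s<d+1$ and (14).

The numerator of the posterior probability of $\mathcal B$ has expectation $\Pi^{\rm sh}(\mathcal B)\le3e^{-H}$. The posterior probability of $\mathcal B$ therefore tends to zero in mean. ∎
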